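# Logarithmic Regret, Linear in the Dimension, in Linear MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent is often scored once per episode rather than once per action. Reinforcement Learning with Aggregate Bandit Feedback (ABF) models this by revealing only the trajectory and its total reward. For linear MDPs with dimension $d$, horizon $H$ and $K$ episodes, Cassel, Luo, Rosenberg and Sotnikov gave an efficient algorithm with regret $\tilde O(\sqrt{d^5H^7K})$. We give an efficient algorithm with regret
$$\tilde O\Big(\min\Big\{\frac{dH^5L_{\mathcal A}}{\Delta_{\min}},\ \sqrt{dH^4L_{\mathcal A}K}\Big\}+dL_{\mathcal A}^2\,\mathrm{poly}(H)\Big),\qquad L_{\mathcal A}=\min\{d,\log 2|\mathcal A|\},$$
where $\mathcal A$ is the action set and $\Delta_{\min}$ is the smallest positive action gap. The algorithm does not know the gap, and optimal actions need not be unique. A lower bound shows that the square-root term is optimal in all parameters, and that the gap-dependent term is optimal in $d$ and $\Delta_{\min}$ for polynomially many actions.

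## 1 Introduction

In many applications of Reinforcement Learning (RL), it is easier to evaluate a finished attempt than its individual steps. Efroni et al. (2021) formalized this as Aggregate Bandit Feedback (ABF). The agent sees every state it visits, but is told only the sum of its rewards.

Cassel et al. (2024) brought this model to linear MDPs (Jin et al., 2020). Their main theorem gives regret $\tilde O(\sqrt{d^5H^7K})$ for a randomized value iteration algorithm, RE-LSVI. This bound does not improve on easy instances. With per-step feedback, by contrast, a positive action gap allows regret that is polylogarithmic in $K$ (He et al., 2021). That argument uses optimistic values at every step. Under ABF, the reward-to-go from an intermediate state need not even be identifiable, and RE-LSVI is shown to be optimistic only at the initial state.

We show that polylogarithmic regret is nevertheless possible. Our algorithm, Scaled Elimination Policy Optimization (SEPO), has the following properties when the number of actions is polynomial:

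- Its gap-dependent regret is $\tilde O(dH^5/\Delta_{\min})$, plus a burn-in term.
- In the same run, its worst-case regret is $\tilde O(\sqrt{dH^4K})$, plus the same term.
- The burn-in term is linear in $d$.
- The number of policy updates is $\tilde O(\mathrm{poly}(H))$.

To our knowledge, this is the first polylogarithmic bound in terms of the action gap for linear MDPs with ABF. The best previous bound we know of is quadratic in $d$, even when the rewards are known.

The main technical ingredient is a *scale function* $Z_h(x)$. It bounds the gaps of the surviving actions at $x$, and it is a supermartingale under every surviving policy. We use $1/Z_h(x)$ both as a regression weight and as a state-dependent learning rate. Errors in planning and optimization are then relative to the current uncertainty. As a result, the same number of policy updates suffices to shrink that uncertainty at every level of accuracy.

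The second ingredient is a comparison of each played action with an unplayed action drawn from the same policy. This turns one aggregate reward into an unbiased regression sample for all $H$ steps, without estimating any individual reward.

**Related Work.** For tabular MDPs with ABF, Z. Zhang et al. (2025) obtain near-minimax regret and Ito et al. (2025) obtain logarithmic regret. Lancewicki and Mansour (2025) and Levy et al. (2026) study adversarial rewards. In linear MDPs with unknown transitions, F. Liu et al. (2026) obtain a bound of order $d^{5/2}H^2\sqrt K$ when all steps share one reward vector. H. Liu et al. (2026) obtain $\tilde O(d^5H^{9/2}\sqrt K)$ for adversarial rewards.

With per-step feedback, He et al. (2023) obtain the leading term $\tilde O(d\sqrt{H^3K})$. H. Zhang et al. (2026) improve the gap-dependent bound $\tilde O(d^3H^5/\Delta_{\min})$ of He et al. (2021) to $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$. They show that $d^2$ is unavoidable for a broad class of optimistic algorithms, while their general lower bound is linear in $d$.

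Several of our tools have precedents:

- Lancewicki and Mansour (2025) observed that total returns identify advantages. Centering features to remove an unknown baseline appears in Krishnamurthy et al. (2018).
- Action elimination in MDPs goes back to Even-Dar et al. (2006). Our inner loop rescales optimistic policy optimization (Cai et al., 2020; Shani et al., 2020).
- Trading coverage against estimated regret follows Agarwal et al. (2014). Ruan et al. (2021) construct designs in few batches for contextual bandits.
- Wagenmaker et al. (2022) use robust weighted regression for first-order bounds.
- Our reduction to few states is related to the emulators of Golowich et al. (2023).

## 2 Problem Setup

**Linear MDP.** We use the model of Cassel et al. (2024). An MDP $\mathcal M$ has finite state and action sets $\mathcal X,\mathcal A$, a fixed initial state $x_1$, and horizon $H$. For known features $\phi(x,a)\in\mathbb R^d$,
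$$r_h(x,a)=\phi(x,a)^\top\theta_h\in[0,1],\qquad P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x').$$
We assume $\|\phi(x,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\sum_{x'}|\psi_h(x')|\|\le\sqrt d$. Write $\psi_hV=\sum_{x'}\psi_h(x')V(x')$ and $P_hV=\phi^\top\psi_hV$. Our guarantees do not depend on $|\mathcal X|$.

**Policy and Value.** A Markov policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$, and an optimal policy $\pi^\star$ has value functions $V_h^\star,Q_h^\star$. The gaps are $\Delta_h(x,a)=V^\star_h(x)-Q^\star_h(x,a)$, and $\Delta_{\min}$ is the smallest positive gap. For $f=(f_h)_{h\in[H]}$, let $J_f(\pi)=\mathbb E_\pi\sum_hf_h(x_h,a_h)$. The suboptimality of $\pi$ is
$$R(\pi)=V_1^\star(x_1)-V_1^\pi(x_1)=J_\Delta(\pi).$$

**Aggregate Feedback and Regret.** In episode $k$, the agent plays a Markov policy $\pi^k$ and observes its trajectory and a return $v^k\in[0,H]$. Given the trajectory, the return is drawn afresh from a fixed distribution with mean $\sum_hr_h(x_h^k,a_h^k)$. As in the analysis of Cassel et al. (2024), the reward noise need not be independent across steps. We define $\mathrm{Regret}=\sum_{k\le K}R(\pi^k)$.

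## 3 Algorithm and Main Results

**Notation.** The confidence level is $\delta\in(0,1)$. The symbol $\tilde O$ hides powers of $\log(2dHK/\delta)$, but no dependence on $|\mathcal A|$. The operator $\mathrm{clip}_\beta$ projects onto $[-\beta,\beta]$. For $\Lambda=\sum_i\xi_i\xi_i^\top$, let
$$\|\xi\|^2_{\Lambda^\dagger}=\min\Big\{\sum_ic_i^2:\ \sum_ic_i\xi_i=\xi\Big\}.$$
This is infinite outside the range of $\Lambda$. Inside it, the minimizer is $c_i=\xi^\top\Lambda^\dagger\xi_i$, where $\Lambda^\dagger$ is the pseudo-inverse.

Let $C$ be a sufficiently large absolute integer constant, and set
$$\zeta=\frac1{24dH^2K},\quad A_0=\min\{|\mathcal A|,(3/\zeta)^d\},\quad \ell=\Big\lceil C\log\frac{2dHK}\delta\Big\rceil,\quad L=\ell+\lceil\log A_0\rceil,$$
$$T=CH^{18}L,\qquad \kappa=\frac1{H^{15}T},\qquad B=144H^5,\qquad \omega(u)=\sqrt u+\frac u\kappa .$$
Thus $L=\tilde O(L_{\mathcal A})$, and $\omega$ is increasing and concave.

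**In the algorithm, Section 4 and Appendix A, all rewards, returns, values and gaps are divided by $H$.** They then lie in $[0,1]$. Theorems 1 and 2 are stated in the original units.

### 3.1 Scaled Elimination Policy Optimization (SEPO)

SEPO runs in phases. It maintains sets $\mathcal A_h(x)$ of *active* actions, a positive scale $Z_h(x)$, and estimated gaps $g_h(x,a)$. A policy is active if it uses only active actions. Each phase has an accuracy $\epsilon$ and a block size $m$, and plays active policies $\pi_1,\dots,\pi_T$ in $T$ rounds. It uses two estimators.

**Reward estimator.** A *reward sample* consists of $HLm$ episodes of $\pi_t$, with returns $v_i$. Fix $h$, and let $(x_i,a_i)$ be the pair at step $h$ of episode $i$. Draw an unplayed action $a_i'\sim\pi_{t,h}(\cdot\mid x_i)$ independently, and set
$$\xi_i=\phi(x_i,a_i)-\phi(x_i,a_i'),\qquad\Gamma=\sum_i\xi_i\xi_i^\top,\qquad\hat w=2\Gamma^\dagger\sum_i\xi_iv_i .$$
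For an active pair $(x,a)$, put $\xi(a')=\phi(x,a)-\phi(x,a')$ and $q(a')=\frac{16L}T\|\xi(a')\|^2_{\Gamma^\dagger}$. With expectations over $a'\sim\pi_{t,h}(\cdot\mid x)$, define
$$\begin{aligned}
\hat A_{t,h}(x,a)&=\mathbb E_{a'}\big[\xi(a')^\top\hat w\ \mathbf 1\{q(a')\le H^2Z_h(x)\}\big],\\
b_{t,h}(x,a)&=\frac{\epsilon^2}{64H^2}+\mathbb E_{a'}\min\{q(a'),H^2Z_h(x)\}.
\end{aligned}\tag{1}$$
The same reward sample serves every $h$.

**Backup estimator.** A *backup sample* for step $h$ consists of $15L$ blocks of $m$ episodes of $\pi_t$. An *envelope* is a function $F=\alpha Z$ or $F=\alpha\,\omega(Z)$ with $\alpha\ge0$. Let $|V|\le F_{h+1}$. For a block with step-$h$ transitions $(x_i,a_i,x_i')$, write $\phi_i=\phi(x_i,a_i)$ and $\Lambda=\sum_i\phi_i\phi_i^\top/Z_h(x_i)$. The block's estimate and width at $(x,a)$ are
$$\mathrm{clip}_{F_h(x)}\Big[\phi(x,a)^\top\Lambda^\dagger\sum_i\frac{\phi_iV(x_i')}{Z_h(x_i)}\Big]
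\quad\text{and}\quad
\min\Big\{1,\frac{4\sqrt\kappa\,\|\phi(x,a)\|_{\Lambda^\dagger}}{Z_h(x)}\Big\}.\tag{2}$$
Let $\hat P_{t,h}V(x,a)$ be the median of the block estimates. Let $\rho_{t,h}(x,a)\in[0,8]$ be eight times the average block width. This width depends on neither $V$ nor the next states.

Each round collects a *working* and a *reserve* backup sample for every $h$. Reserve quantities carry the superscript "res". The next states of a reserve sample are not used until the phase ends.

---

**Algorithm 1: SEPO with aggregate feedback** (stopped after $K$ episodes)

Let $\mathcal A^0(x)$ be a greedily chosen maximal set of actions with $\zeta$-separated features at $x$, so that $|\mathcal A^0(x)|\le A_0$. Initialize $\mathcal A_h=\mathcal A^0$, $Z\equiv\kappa$ and $g\equiv0$.

For phases $j=0,1,\dots$, perform the following steps. All maxima are over active actions.

**Step 1.** Let $\pi_1$ be uniform on the active actions, and set
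$$\epsilon^2=2^{-j/\ell}\kappa,\qquad\lambda=\min\Big\{\epsilon,\frac\kappa{1000H}\Big\},\qquad m=\Big\lceil\frac{CdH\ell}{T\epsilon^2}\Big\rceil .$$

**Step 2.** For $t=1,\dots,T$, play $\pi_t$ for $31HLm$ episodes. Split them into one reward sample and $2H$ backup samples. Define
$$y_{t,h}=8Hb_{t,h}+16H^5\rho^{\rm res}_{t,h}Z_h,\qquad f_{t,h}=y_{t,h}-\lambda g_h.$$
Set $\tilde V_{t,H+1}=0$. For $h=H,\dots,1$, use the working sample and the envelope $F=(H-h)BZ$ to define
$$\tilde Q_{t,h}=f_{t,h}+\min\{F_h,\ \hat P_{t,h}\tilde V_{t,h+1}+\rho_{t,h}F_h\},\qquad
\tilde V_{t,h}(x)=\mathbb E_{a\sim\pi_{t,h}(\cdot\mid x)}\tilde Q_{t,h}(x,a),$$
$$\pi_{t+1,h}(a\mid x)\propto\pi_{t,h}(a\mid x)\exp\Big(\sqrt{L/T}\ \frac{\tilde Q_{t,h}(x,a)}{HBZ_h(x)}\Big).$$

**Step 3.** Let $\bar y,\bar b,\bar\rho,\bar P$ be the averages over $t$ of $y_t,b_t,\rho_t^{\rm res},\hat P_t^{\rm res}$. Let $\hat r_h=\mathrm{clip}_{H\omega(Z_h)}[\frac1T\sum_t\hat A_{t,h}]$. Set $\hat V_{H+1}=0$ and $U_{H+1}=\epsilon^2$. For $h=H,\dots,1$, define
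$$\hat Q_h=\hat r_h+\bar P_h\hat V_{h+1},\qquad\hat V_h=\max_a\hat Q_h,\qquad U_h=\min\Big\{4H^5Z_h,\ \max_a\,[2\bar y_h+\bar P_hU_{h+1}]\Big\}.$$
The envelopes are $(H-h)H\omega(Z)$ for $\hat V_{h+1}$ and $4H^5Z$ for $U_{h+1}$.

**Step 4.** Pass the following to the next phase:
$$g^+_h=\hat V_h-\hat Q_h,\qquad\mathcal A^+_h(x)=\{a\in\mathcal A_h(x):g_h^+(x,a)\le2\omega(U_h(x))\},\qquad Z^+=\min\{\kappa,16U\}.$$

---

All of these functions are specified by stored regression vectors and matrices. To evaluate them at a state, we make one pass through the earlier rounds, using only that state's features. Thus SEPO takes $\mathrm{poly}(d,H,K,|\mathcal A|,\log\frac1\delta)$ arithmetic operations. Our main result is as follows.

**Theorem 1.** *For every $K$, with probability at least $1-\delta$, SEPO satisfies*
$$\mathrm{Regret}=\tilde O\Big(\min\Big\{\frac{dH^5L_{\mathcal A}}{\Delta_{\min}},\ \sqrt{dH^4L_{\mathcal A}K}\Big\}+dH^{37}L_{\mathcal A}^2\Big).$$
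*It changes its policy $\tilde O(H^{18}L_{\mathcal A})$ times, on a schedule fixed in advance.*

### 3.2 Lower Bound

**Theorem 2.** *Let $d,H,A\ge2$ and $K\ge dH^2\min\{d,\log_2A\}$. For every algorithm, there is a linear MDP with at most $A$ actions on which*
$$\mathbb E[\mathrm{Regret}]=\Omega\Big(\sqrt{dH^4K\min\{d,\log A\}}\Big)\qquad\text{and}\qquad\mathbb E[\mathrm{Regret}]=\Omega\Big(\frac{dH^3}{\Delta_{\min}}\Big).$$

**Discussion.** The worst-case leading term improves on RE-LSVI by a factor of $d^2H^{3/2}$ for polynomially many actions, and by $d^{3/2}H^{3/2}$ in general. Since $\mathrm{Regret}\le HK$, Theorem 1 also gives $\tilde O(\mathrm{poly}(H)L_{\mathcal A}\sqrt{dK})$ for every $K$, with no additive term.

The result has three limitations.

- The exponent of $H$ in the burn-in is large, and we have not optimized it. When $H$ is large relative to both $d$ and $K$, the bound of RE-LSVI can be smaller. One can decide in advance which algorithm to run.
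- For polynomially many actions, a factor $H^2$ separates the gap-dependent terms of the two theorems.
- Theorem 2 uses noise shared across steps. We do not claim optimality in $H$ under the stronger assumption of independent per-step noise.

## 4 Analysis

**Overview.** We first analyze a linear MDP whose available actions at $x$ are exactly $\mathcal A^0(x)$ and which has $\mathrm{poly}(dHK/\delta)$ states. This part does not use the norm bounds on $\theta$ and $\psi$. Appendix A.2 reduces the general case to it.

Write $z=Z_1(x_1)$ and $\nu=\epsilon^2/\lambda$, so that $\lambda\le\nu$. From one phase to the next, $\epsilon^2$ and $\nu$ decrease by at most a factor of two. Call a phase *valid* if the following hold when it starts.

**(V1)** All optimal actions are active, $\epsilon^2\le Z\le\kappa$, and at all active pairs
$$P_hZ_{h+1}\le Z_h,\qquad\Delta_h\le\omega(Z_h),\qquad0\le g_h\le2H^2\omega(Z_h).$$

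**(V2)** $z\le10^6H^2\epsilon^2$.

**(V3)** $|J_g(\pi)-R(\pi)|\le\frac12R(\pi)+100\nu$ for every active $\pi$.

Phase $0$ is valid, because there $\omega(\kappa)\ge1$ and $\nu\ge1$. By (V1) and Jensen's inequality, every active policy and active pair satisfy
$$\mathbb E_\pi Z_h(x_h)\le z,\qquad0\le V_h^\star(x)-Q_h^\pi(x,a)\le H\omega(Z_h(x)).\tag{3}$$

Let $\Phi_h=\frac1T\sum_tV_h^{\pi_t}$. The target of the estimate $\hat r$ is the average advantage
$$\bar r_h=\frac1T\sum_t(Q_h^{\pi_t}-V_h^{\pi_t})=r_h+P_h\Phi_{h+1}-\Phi_h.$$
The optimal Q-function for this reward is $Q^\star-\Phi$, so it has the same gaps as $r$.

**Good event.** The good event of a phase is $E_1\cap E_2\cap E_3$, defined as follows.

- $E_1$: every backup computed in the phase, with envelope $F$ and width $\rho$, has error at most $\rho F_h$ at all active pairs.
- $E_2$: $|\hat r_h-\bar r_h|\le2\sqrt{\bar b_h}+\bar b_h/\kappa$ for all $h$ and all active pairs.
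- $E_3$: for all $t,h$ and $\rho\in\{\rho_{t,h},\rho_{t,h}^{\rm res}\}$,
$$\mathbb E_{\pi_t}b_{t,h}\le\frac{\epsilon^2}{64H^2}+\frac{64d\ell}{THm},\qquad\mathbb E_{\pi_t}[\rho Z_h]\le64\sqrt{\frac{\kappa zd\ell}m}.$$

**Lemma 3 (Good event).** *Given any history for which the phase is valid, the good event fails with probability $O(THL\ell\,|\mathcal X|\,2^{-\ell})$.*

The proof is in Appendix A.1. In Lemmas 4–6, we assume that the phase is valid and that its good event holds.

**Coverage and its cost.** One inequality bounds both the uncertainty along any active policy and the estimated regret of the policies played.

**Lemma 4 (Coverage).** *Every active policy $\pi$ satisfies*
$$J_{\bar y}(\pi)+\frac\lambda T\sum_tJ_g(\pi_t)\le\lambda J_g(\pi)+\epsilon^2.$$

**Proof.** By (V1), $b_t\le2H^2Z$ and $\lambda g\le4H^2Z$. Hence $|f_t|\le BZ$, and clipping gives $|\tilde Q_{t,h}|\le(H+1-h)BZ_h$. Also $P_h\tilde V_{t,h+1}\le(H-h)BZ_h$, so $E_1$ gives
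$$0\le\tilde Q_{t,h}-f_{t,h}-P_h\tilde V_{t,h+1}\le2HB\rho_{t,h}Z_h.$$
At each $(h,x)$, the policy update is Hedge with gains in $[-1,1]$. By Lemma 10,
$$\frac1T\sum_t\big\langle\tilde Q_{t,h}(x,\cdot),\ \pi_h(\cdot\mid x)-\pi_{t,h}(\cdot\mid x)\big\rangle\le2HBZ_h(x)\sqrt{L/T}.$$
Apply the value difference lemma (Lemma 11) along $\pi$ and along $\pi_t$, and use (3). This yields
$$\frac1T\sum_t\big(J_{f_t}(\pi)-J_{f_t}(\pi_t)\big)\le2H^2Bz\sqrt{L/T}+\frac{2HB}T\sum_{t,h}\mathbb E_{\pi_t}[\rho_{t,h}Z_h].\tag{4}$$

In the rest of this proof, $O(\cdot)$ hides constants independent of $C$. By (V2), the first term on the right of (4) is $O(\epsilon^2/\sqrt C)$. By $E_3$, (V2) and $\kappa T=H^{-15}$, both widths satisfy
$$\mathbb E_{\pi_t}[\rho Z_h]=O\big(H^{-7}\epsilon^2/\sqrt C\big).$$
The second term in (4) is therefore $O(\epsilon^2/\sqrt C)$ too. The same estimate and the first part of $E_3$ give $J_{y_t}(\pi_t)\le\epsilon^2/8+O(\epsilon^2/\sqrt C)$. Substituting $f_t=y_t-\lambda g$ into (4) proves the lemma for large $C$. ∎

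**Elimination.** Next, we show that $U$ controls the planning error at every state.

**Lemma 5 (Elimination).** *The next phase satisfies (V1). Moreover, $U_1(x_1)\le\epsilon^2+3\max_\pi J_{\bar y}(\pi)$, where the maximum is over active policies.*

**Proof.** By $E_1$, the error in $\bar P_hU_{h+1}$ is at most $4H^5\bar\rho_hZ_h\le\bar y_h$. Thus
$$\bar y_h+P_hU_{h+1}\le2\bar y_h+\bar P_hU_{h+1}\le3\bar y_h+P_hU_{h+1}.\tag{5}$$
The upper bound gives the claim about $U_1(x_1)$ by dynamic programming. The lower bound, together with $P_hU_{h+1}\le4H^5Z_h$, gives $P_hU_{h+1}\le U_h$ at active pairs. In particular, $U\ge\epsilon^2$.

By $E_1$, $E_2$ and $\bar\rho\le8$,
$$|\hat Q_h-\bar r_h-P_h\hat V_{h+1}|\le2\sqrt{\bar b_h}+H^2\sqrt{8\bar\rho_hZ_h}+\frac{\bar b_h+H^2\bar\rho_hZ_h}\kappa\le\sqrt{\frac{\bar y_h}H}+\frac{\bar y_h}\kappa.\tag{6}$$
We claim that, at all active pairs,
$$|\hat Q_h-(Q_h^\star-\Phi_h)|\le\sqrt{\tfrac{H+1-h}H\,U_h}+\frac{U_h}\kappa.\tag{7}$$
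Since optimal actions are active, (7) implies the same bound for $|\hat V_h-(V^\star_h-\Phi_h)|$. That bound is trivial at $h=H+1$, and we argue by backward induction.

If $U_h(x)=4H^5Z_h(x)$, clipping and (3) bound the left side of (7) by
$$2H^2\omega(Z_h)\le\sqrt{U_h/H}+U_h/\kappa.$$
Otherwise, (5) gives $U_h\ge\bar y_h+P_hU_{h+1}$. By (6), the induction hypothesis and Jensen's inequality, the left side of (7) is at most
$$\sqrt{\tfrac1H\bar y_h}+\sqrt{\tfrac{H-h}HP_hU_{h+1}}+\frac{\bar y_h+P_hU_{h+1}}\kappa.$$
The Cauchy–Schwarz inequality now proves (7).

It follows that $|g_h^+-\Delta_h|\le2\omega(U_h)$. Every optimal action therefore survives, and every surviving action satisfies
$$\Delta_h\le\min\{1,4\omega(U_h)\}\le\omega(Z_h^+),\qquad g_h^+\le\min\{2H^2\omega(\kappa),2\omega(U_h)\}\le2H^2\omega(Z_h^+).$$
Finally, $\epsilon^2\le Z^+\le\kappa$ and $P_hZ_{h+1}^+\le\min\{\kappa,16P_hU_{h+1}\}\le Z^+_h$. ∎

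**One phase.** Let $R_{\max}$ be the largest suboptimality of an active policy, and let $z^+=Z_1^+(x_1)$.

**Lemma 6 (Progress).** *The next phase is valid, and*
$$\frac1T\sum_tR(\pi_t)\le402\nu,\qquad z^+\le72\lambda R_{\max}+5000\epsilon^2.\tag{8}$$

**Proof.** Lemma 4 with $\pi=\pi^\star$ and (V3) give $\frac1T\sum_tJ_g(\pi_t)\le101\nu$. Since $R\le2J_g+200\nu$, the first inequality follows. For every active $\pi$, the same two facts give
$$J_{\bar y}(\pi)\le\tfrac32\lambda R(\pi)+101\epsilon^2.\tag{9}$$
Combined with Lemma 5, this proves the second inequality.

By (3), $R_{\max}\le H\omega(z)$. Hence
$$z^+\le72H\epsilon\sqrt z+0.072z+5000\epsilon^2\le\tfrac12\cdot10^6H^2\epsilon^2,$$
which is (V2) for the next phase.

For (V3), put $r_h^\circ=\hat Q_h-P_h\hat V_{h+1}$. Telescoping gives
$$J_{g^+}(\pi)=\hat V_1(x_1)-J_{r^\circ}(\pi),\qquad J_{\bar r}(\pi)=V_1^\pi(x_1)-\Phi_1(x_1).$$
Let $c=(\hat V_1+\Phi_1-V_1^\star)(x_1)$. By (6), Cauchy–Schwarz and (9), every policy active in the current phase satisfies
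$$|J_{g^+}(\pi)-R(\pi)-c|\le\omega(J_{\bar y}(\pi))\le\frac{J_{\bar y}(\pi)}{16\lambda}+8\lambda\le\frac{R(\pi)}{10}+15\nu.$$
The middle inequality uses $\sqrt u\le u/(32\lambda)+8\lambda$ and $\kappa\ge32\lambda$.

Taking $\pi=\pi^\star$ gives $c\ge-15\nu$, since $g^+\ge0$. Taking $\pi$ greedy for $\hat Q$ gives $c\le15\nu$, since then $J_{g^+}(\pi)=0$. Therefore $|J_{g^+}-R|\le R/10+30\nu$, which implies (V3) for the next phase. ∎

**Regret bound.** Let $D=dH^2L\ell$ and $\gamma_0=1/(2HK)$.

**Proposition 7.** *In the setting of this section, with probability at least $1-\delta/16$, the normalized regret is $\tilde O(\sqrt{DK}+DH/\kappa)$. If every gap is either at most $\gamma_0$ or at least $\gamma$, it is also $\tilde O(DH/\gamma+DH/\kappa)$.*

**Proof.** Since $T\epsilon_j^2\le1$, phase $j$ has length $N_j=31THLm=\Theta(D/\epsilon_j^2)$. Moreover, $N_j\ge1/\epsilon_j^2$ and $N_{j+1}\le2N_j$. If $K<N_0$, the regret is at most $N_0=O(D/\kappa)$.

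Otherwise, let the last phase run to completion, which can only increase the regret. Then $\sum_jN_j\le3K$, there are $O(\ell^2)$ phases, and each has $\epsilon_j^2\ge1/(2K)$. By Lemmas 3 and 6, all phases are valid and good except with probability $O(K\ell|\mathcal X|2^{-\ell})$. This is at most $\delta/16$ for large $C$.

By (8), the regret of phase $j$ is at most
$$402N_j\nu_j=O(D/\epsilon_j+DH/\kappa).\tag{10}$$
Since $\sum_jD/\epsilon_j^2=O(K)$, the Cauchy–Schwarz inequality gives the first claim.

For the second claim, an active action with $\Delta_h\ge\gamma$ satisfies
$$\Delta_h\le\sqrt{Z_h}+\frac{Z_h}\kappa\le\frac{\Delta_h}2+\frac{Z_h}{2\gamma}+\frac{Z_h}\kappa.$$
By (3), it follows that
$$R_{\max}\le H\gamma_0+Hz\,(1/\gamma+2/\kappa).\tag{11}$$
Suppose that $\epsilon_j\le\gamma/(1000H)$. As $H\gamma_0\le\epsilon_j$, inequalities (8) and (11) give $z_{j+1}\le z_j/4+5100\epsilon_j^2$. Thus
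$$\frac{z_{j+1}}{\epsilon_{j+1}^2}\le\frac12\cdot\frac{z_j}{\epsilon_j^2}+10200.$$
If $j\ge\ell$ and $\epsilon_j\le\gamma/(2000H)$, this recursion applies to the preceding $\ell$ phases. Starting from (V2), it gives $z_j=O(\epsilon_j^2)$. By (11), such a phase has regret $O(N_j/K+DH/\gamma+DH/\kappa)$.

Every other phase has $1/\epsilon_j=O(H/\gamma+1/\kappa)$, so (10) bounds its regret by $O(DH/\gamma+DH/\kappa)$. Summing over the phases completes the proof. ∎

## Appendix A: Proofs of Scaled Elimination Policy Optimization (SEPO)

### A.1 Proofs of good event

Throughout this subsection, we condition on the start of a valid phase.

**Lemma 8 (Backup error).** *Fix an envelope $F$, a function $V$ with $|V|\le F_{h+1}$, and an active pair $(x,a)$. Given the step-$h$ pairs of a backup sample, with probability at least $1-e^{-L}$,*
$$|\hat P_{t,h}V-P_hV|(x,a)\le\rho_{t,h}(x,a)F_h(x).$$

**Proof.** The case $\alpha=0$ is trivial, so by scaling take $\alpha=1$. By (V1) and Jensen's inequality, $|P_hV(x,a)|\le F_h(x)$. Hence clipping cannot increase the error, and every block has error at most $2F_h(x)$.

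Let $\sigma=\sqrt\kappa$ if $F=Z$, and let $\sigma=2/\sqrt\kappa$ if $F=\omega(Z)$. Since $Z\le\kappa\le1$, in both cases
$$F_{h+1}^2\le\sigma^2Z_{h+1},\qquad\sigma\le2\sqrt\kappa\,F_h(x)/Z_h(x).$$
The sampled pairs are active, so $P_hV^2(x_i,a_i)\le\sigma^2Z_h(x_i)$.

Consider a block with width $u<1$. Then $\phi(x,a)$ is in the range of $\Lambda$, so the unclipped estimate is unbiased. Its standard deviation is at most $\sigma\|\phi(x,a)\|_{\Lambda^\dagger}\le uF_h(x)/2$. By Chebyshev's inequality, its error exceeds $2uF_h(x)$ with probability at most $1/16$. For $u=1$ that probability is zero.

By Hoeffding's inequality, fewer than a quarter of the blocks fail in this way, except with probability $\exp(-30L(3/16)^2)\le e^{-L}$. At most a quarter have width above four times the average. More than half therefore have error at most $\rho_{t,h}(x,a)F_h(x)$, and so does their median. ∎

**Lemma 9 (Reward error).** *For fixed $h$ and a fixed active pair $(x,a)$, the inequality in $E_2$ fails with probability $O(\ell e^{-L})$.*

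**Proof.** We suppress $(h,x,a)$. In round $t$, let
$$\bar\xi_t=\mathbb E_{a'}\big[\xi(a')\mathbf 1\{q(a')\le H^2Z\}\big].$$
This vector is in the range of $\Gamma$, and convexity gives $\|\bar\xi_t\|^2_{\Gamma^\dagger}\le Tb_t/(16L)$. Write $Q_h^{\pi_t}=\phi^\top w_t$ and $X_t=\hat A_t-\bar\xi_t^\top w_t$.

Condition on all earlier rounds. For each episode $i$ of the reward sample, condition also on its trajectory up to $x_i$ and on the *unordered* pair $\{a_i,a_i'\}$. This fixes $\Gamma$, $\bar\xi_t$ and $b_t$. The episodes remain independent, and each of the two actions is equally likely to be the one played. The rewards before step $h$ cancel between these two possibilities, so
$$\mathbb E[2\xi_iv_i]=\xi_i\xi_i^\top w_t.$$
Hence $X_t$ has conditional mean zero.

We have $\hat A_t=\sum_i2c_iv_i$, where $c_i=\bar\xi_t^\top\Gamma^\dagger\xi_i$ has fixed absolute value and $\sum_ic_i^2=\|\bar\xi_t\|^2_{\Gamma^\dagger}$. Hoeffding's lemma gives, for each real $s$,
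$$\mathbb E\Big[\exp\Big(sX_t-\frac{s^2Tb_t}{8L}\Big)\ \Big|\ \text{earlier rounds}\Big]\le1.$$
Multiply over $t$ and apply Markov's inequality with $s=\pm L/(uT)$. For fixed $u>0$, with probability at least $1-2e^{-L}$,
$$\Big|\frac1T\sum_tX_t\Big|\le u+\frac{\bar b}{8u}.$$
Since $\epsilon^2/(64H^2)\le\bar b\le1$, a union bound over $O(\ell)$ powers of two lets us choose $u\in[\sqrt{\bar b}/4,\sqrt{\bar b}/2]$. The right side is then at most $\sqrt{\bar b}$.

It remains to bound the comparisons discarded by the indicator in (1). Let $p$ be their probability, averaged over $t$. Then $p\le\min\{1,\bar b/(H^2Z)\}$. By (3), they contribute at most
$$pH\omega(Z)\le H\sqrt{pZ}+pHZ/\kappa\le\sqrt{\bar b}+\bar b/\kappa.$$
Finally, $|\bar r|\le H\omega(Z)$, so clipping does not increase the error. ∎

**Proof of Lemma 3.** Clipping ensures that every function passed to a backup lies within its stated envelope. We check the independence needed for Lemma 8.

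Given $\pi_t$, the function $\tilde V_{t,h+1}$ is independent of the working sample for $(t,h)$.

For the reserve samples, fix $h$. Condition on all data of the phase, except for what follows the step-$h$ pair in the episodes reserved for step $h$. The omitted data influence no policy in this phase. Their next states therefore remain independent, with laws $P_h(\cdot\mid x_i,a_i)$. This conditioning determines both $\hat V_{h+1}$ and $U_{h+1}$.

Thus Lemma 8 applies to all $3TH$ backups. A union bound over Lemmas 8 and 9, using $A_0e^{-L}\le2^{-\ell}$, handles $E_1$ and $E_2$.

For $E_3$, apply Lemma 12 to each reward design and to the vectors $\phi_i/\sqrt{Z_h(x_i)}$ of each block. There are at most $31THL$ applications. Since $H^2Z_h\le16L/T$,
$$\min\{q,H^2Z_h\}\le\frac{16L}T\min\{1,\|\xi\|_{\Gamma^\dagger}^2\},$$
which gives the first bound in $E_3$. Since $Z_h\le\kappa$, a block width multiplied by $Z_h$ is at most
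$$4\sqrt{\kappa Z_h}\,\min\{1,\|\phi/\sqrt{Z_h}\|_{\Lambda^\dagger}\}.$$
By Cauchy–Schwarz and (3), its expectation is at most $8\sqrt{\kappa zd\ell/m}$. This gives the second bound. ∎

### A.2 Proof of Theorem 1

We construct a random MDP $\mathcal M'$ with few states and compare the algorithm's observations in $\mathcal M$ and $\mathcal M'$. The construction is used only in the analysis.

**A small MDP.** For $h<H$, let $\mu_h$ be the distribution proportional to $\|\psi_h(x)\|_1$. Its normalizing constant is at most $d$. Draw independent states $s_{h,1},\dots,s_{h,S}\sim\mu_h$. Call this sample *good* if, for all $h<H$ and $V\in\{\mathbf 1,V_{h+1}^\star\}$,
$$\Big\|\frac1S\sum_i\frac{\psi_h(s_{h,i})V(s_{h,i})}{\mu_h(s_{h,i})}-\psi_hV\Big\|\le\zeta.$$
By Hoeffding's inequality in each coordinate, the sample is bad with probability at most $4dH\exp(-S\zeta^2/(2d^3))$. Choose $S=\mathrm{poly}(dHK/\delta)$ so that this is at most $\delta d^{-HK}/8$ and $S\ge4HK^2$. This choice does not depend on $C$.

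The states of $\mathcal M'$ are $x_1$, a copy $(h,i)$ of each $s_{h,i}$, and a spare copy $\perp$ of $x_1$. Copies inherit the features, rewards, return distributions and action sets $\mathcal A^0$ of their originals. Define
$$\psi_h'(h,i)=\frac{(1-\zeta)\,\psi_h(s_{h,i})}{S\,\mu_h(s_{h,i})},\qquad\psi_h'(\perp)=\psi_h\mathbf 1-\sum_i\psi_h'(h,i),$$
and let $\psi_h'$ vanish elsewhere. The last step leads to $\perp$.

For a good sample, the weights $\phi^\top\psi_h'(h,i)$ are nonnegative and their sum lies in $[1-2\zeta,1]$. As $\phi^\top\psi_h\mathbf 1=1$, this defines a linear MDP.

**Its gaps.** For a good sample, $|P_h'V_{h+1}^\star-P_hV_{h+1}^\star|\le4\zeta$. The coefficient vector of $Q_h^\star$ has norm at most $2\sqrt d$, so restricting a maximum to $\mathcal A^0$ loses at most $2\sqrt d\,\zeta$. By backward induction, the optimal values of the two MDPs differ by at most $6H\sqrt d\,\zeta$. Their gaps therefore differ by at most $\gamma_0$.

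Let $\gamma=\Delta_{\min}/(2H)$, with $\Delta_{\min}$ in the original units. If $\Delta_{\min}\ge1/K$, every gap of $\mathcal M'$ is at most $\gamma_0$ or at least $\gamma$. If $\Delta_{\min}<1/K$, then $\gamma<\gamma_0$ and this condition holds trivially.

Let $W=\sum_{k,h}\Delta_h(x_h^k,a_h^k)$, always computed with the gaps of $\mathcal M$. By Proposition 7 and Lemma 13, there is a number
$$W_0=\tilde O\big(\min\{\sqrt{DK},\,DH/\gamma\}+DH/\kappa\big)$$
such that $\Pr_{\mathcal M'}[W>W_0]\le\delta/8$ for every good sample.

**Comparing observations.** Record each copied state by its original. SEPO uses states only through their features. Thus the likelihood of a record has the same action and return factors in both MDPs.

For any sample, good or bad, define a measure $\mathbb Q$ on records as follows. Keep the action and return factors. Replace the product of transition probabilities by
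$$\sum\ \prod_{k\le K,\ h<H}\phi(x_h^k,a_h^k)^\top\psi_h'(h,i_{k,h})\,\mathbf 1\{s_{h,i_{k,h}}=x_{h+1}^k\},$$
where the sum is over indices such that $i_{1,h},\dots,i_{K,h}$ are distinct for each $h$. This measure has three properties.

1. For a good sample, $\mathbb Q\le\Pr_{\mathcal M'}$, because it counts only some of the ways to produce a record.
2. Its total mass is always at most $d^{HK}$, because each transition has total weight at most $d$.
3. Distinct indices refer to independent draws, so averaging over the sample gives
$$\mathbb E\,\mathbb Q=\Big[(1-\zeta)^K\prod_{i<K}(1-i/S)\Big]^{H-1}\Pr\nolimits_{\mathcal M}\ \ge\ \tfrac12\Pr\nolimits_{\mathcal M}.$$

Together they imply $\Pr_{\mathcal M}[W>W_0]\le2(\delta/8+\delta/8)=\delta/2$. By Lemma 13, the normalized regret in $\mathcal M$ is at most $2W_0+2H\log(2/\delta)$ with probability at least $1-\delta$.

Multiplying by $H$ and substituting $D=dH^2L\ell$ and $1/\kappa=CH^{33}L$ gives the regret bound. There are $O(\ell^2)$ phases, each with $T$ rounds of predetermined length, which gives the number of policy updates. ∎

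## Appendix B: Proof of Theorem 2

We combine a hypercube construction with the shared noise used by Cohen et al. (2017) and Lancewicki and Mansour (2025). Let
$$p=\min\{d-1,\lfloor\log_2A\rfloor\},\qquad s=\lfloor(d-1)/p\rfloor,\qquad\gamma=\frac H{30}\sqrt{s/K}.$$
Then $sp\ge d/4$ and $\gamma p\le1/30$.

The states are $[s]$, the actions are $\{\pm1\}^p$, and every transition is uniform. For unknown signs $\sigma_{h,i}\in\{\pm1\}^p$ with $h\ge2$, set
$$r_h(i,a)=\tfrac12+\gamma\langle a,\sigma_{h,i}\rangle,$$
and take $\sigma_1=0$. This is a linear MDP satisfying the norm bounds, with
$$\phi(i,a)=\tfrac1{\sqrt2}\big(1,\ e_i\otimes a/\sqrt p\big),\qquad\theta_h=\sqrt2\big(\tfrac12,\ \gamma\sqrt p\,\sigma_h\big),\qquad\psi_h(i)=(\sqrt2/s,\ 0),$$
padded with zeros to dimension $d$. Its minimum gap is $2\gamma$.

In each episode, draw one noise variable with density $n(u)=4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$, and add it to every reward. Rewards stay in $[0,1]$. Since $\int((\sqrt n)')^2=4\pi^2$, the Hellinger affinity between $n$ and its translate by $u$ is at least $1-2\pi^2u^2$.

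Flip one coordinate of $\sigma_{h,i}$. This shifts $v^k/H$ by $2\gamma/H$ when $x_h^k=i$, an event of probability $1/s$, and has no effect otherwise. Given any history, the affinity of the two laws of an episode is thus at least $1-8\pi^2\gamma^2/(sH^2)$. Over $K$ episodes it is at least $1-8\pi^2/900>0.9$. The total variation distance is therefore at most $\sqrt{1-0.9^2}<1/2$.

Now draw all signs uniformly. For each $k$, $h\ge2$, $i$ and coordinate, the policy $\pi^k_h(\cdot\mid i)$ picks the wrong sign with probability at least $1/4$ on average. Each such error contributes $2\gamma/s$ to $R(\pi^k)$. Some choice of signs therefore has
$$\mathbb E[\mathrm{Regret}]\ge\frac{K(H-1)p\gamma}2\ge\max\Big\{\frac{H^2\sqrt{dpK}}{240},\ \frac{dH^3}{7200\,\Delta_{\min}}\Big\}.\qquad∎$$

## Appendix C: Technical tools

The first two lemmas are standard. Both are stated in Appendix D of Cassel et al. (2024), and the second is Lemma 1 of Shani et al. (2020).

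**Lemma 10 (Hedge).** *Exponential weights on $A$ actions, started from the uniform distribution, with rate $\eta\le1$ and gains in $[-1,1]$, has regret at most $(\log A)/\eta+\eta T$ over $T$ rounds.*

**Lemma 11 (Value difference).** *Let $f,Q$ be arbitrary functions and let $\pi,\pi'$ be policies. Set $V_h(x)=\langle Q_h(x,\cdot),\pi_h'(\cdot\mid x)\rangle$ and $V_{H+1}=0$. Then*
$$J_f(\pi)-V_1(x_1)=\mathbb E_\pi\sum_h\Big[\big\langle Q_h(x_h,\cdot),(\pi_h-\pi_h')(\cdot\mid x_h)\big\rangle+(f_h+P_hV_{h+1}-Q_h)(x_h,a_h)\Big].$$

**Lemma 12 (Leverage).** *Let $\xi_0,\dots,\xi_n\in\mathbb R^d$ be i.i.d., and let $\Lambda=\sum_{i\ge1}\xi_i\xi_i^\top$. With probability at least $1-2^{-\ell}$,*
$$\mathbb E_{\xi_0}\min\{1,\|\xi_0\|^2_{\Lambda^\dagger}\}\le4d\ell/n.$$

**Proof.** Form $\ell$ disjoint groups of size $p=\lfloor n/\ell\rfloor$. Let $u$ be the squared norm of $\xi_0$ computed from one group. After adding $\xi_0$ to that group, its leverage score is $u/(1+u)\ge\frac12\min\{1,u\}$, read as $1$ when $u=\infty$. The $p+1$ leverage scores are exchangeable and sum to at most $d$. Hence $\mathbb E\min\{1,u\}\le2d/(p+1)\le2d\ell/n$.

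By Markov's inequality, each group satisfies the claimed bound with probability at least $1/2$. The groups are independent, and adding vectors only decreases the norm. ∎

**Lemma 13 (Multiplicative concentration).** *Let $Y_1,\dots,Y_K\in[0,H]$ be adapted, with conditional means $\mu_k$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_kY_k\le2\sum_k\mu_k+H\log\tfrac1\delta,\qquad\sum_k\mu_k\le2\sum_kY_k+2H\log\tfrac1\delta.$$

**Proof.** For $u\in[0,1]$, we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Thus $\exp(\sum_k(Y_k-2\mu_k)/H)$ and $\exp(\sum_k(\mu_k/2-Y_k)/H)$ have expectation at most one. Apply Markov's inequality. ∎
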